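\documentclass[11pt]{article}
\usepackage{amssymb, mathtools, amsthm}
\usepackage{enumerate}
\usepackage[T1]{fontenc}
\usepackage{parskip}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}[thm]{Definition}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\restr}{\upharpoonright}
\newcommand{\ml}{Martin-L\"{o}f }
\newcommand{\direction}[1]{\par\medskip\noindent$\blacktriangleright$\ \textbf{\emph{#1}}\par\nopagebreak}

\title{Kobayashi compressibility, one bit at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Barmpalias and Downey showed that a real $X$ is \ml random exactly when every oracle computation of $X$ needs at least $n-O(1)$ oracle bits for the first $n$ bits of $X$. They also showed that weak truth-table and truth-table reductions, with use measured by a computable bound that is independent of the oracle, characterize granular randomness and Kurtz randomness in the same way.

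We give a simpler proof of these three theorems, by a single construction. A real that fails a test is cut into blocks, and each block is replaced by a codeword that is one bit shorter. The codewords are read directly off the test. The proof uses only the definitions, and needs no Kolmogorov complexity, universal machine, Kraft--Chaitin theorem or coding tree.
\end{abstract}

\section{Introduction}
A real, that is, an infinite binary sequence, fails to be \ml random exactly when its initial segments have prefix-free descriptions that save arbitrarily many bits. These descriptions may have nothing to do with one another. The main result of Barmpalias and Downey \cite{BD} is that unbounded savings can always be made along one infinite description of the whole real. This note gives a short and elementary proof of that result and of its two versions for strong reducibilities.

\subsection{Compressibility and randomness}
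The underlying notion of compression is the following.

\begin{defi}[Kobayashi \cite{Kob}]
Let $f:\Nat\to\Nat$. A real $X$ is $f$-compressible if some oracle machine computes $X$ from some real $Y$ in such a way that, for every $n$, it obtains $X\restr_n$ without looking beyond $Y\restr_{f(n)}$.
\end{defi}

The question is when this can be done with $n-f(n)$ unbounded above, and the answers are in terms of tests. We write $\rho\prec X$ if the string $\rho$ is a prefix of $X$. Every string counts as a prefix and an extension of itself, and the words \emph{minimal} and \emph{comparable} refer to the prefix order. For a set $V$ of strings, $\mu(V)$ is the Lebesgue measure of the class of reals with a prefix in $V$. So $\mu(V)=\sum_{\sigma\in V}2^{-|\sigma|}$ when $V$ is prefix-free.

A \emph{\ml test} is a uniformly c.e.\ sequence $(V_k)$ of sets of strings with $\mu(V_k)\leq 2^{-k}$, and $X$ \emph{fails} the test if it has a prefix in every $V_k$. The test is \emph{granular} if there is a computable $g$ such that the strings in $V_k$ have length at most $g(k)$; we may take $g$ strictly increasing. It is a \emph{Kurtz test} if each $V_k$ is finite and its complete list of members is computable from $k$.\footnote{This is the formulation of Wang \cite{Wang}, as used in \cite[Section 2.2]{BD}.} A real is \emph{\ml random}, \emph{granularly random} or \emph{Kurtz random} if it fails no test of the respective kind.

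\subsection{Oracle-use in reductions}
Given a Turing functional $\Phi$, say that a string $\sigma$ \emph{computes} a string $\tau$ if $\Phi^{\sigma}(i)$ halts with value $\tau(i)$ for each $i<|\tau|$, with all queries inside $\sigma$. This relation is c.e., and comparable strings compute only comparable strings. If $\Phi^Y=X$, the \emph{use} of this Turing reduction at $n$ is the length of the shortest prefix of $Y$ that computes $X\restr_n$.

For the strong reducibilities we follow \cite[Section 1.2]{BD}, where the use does not depend on the oracle. A \emph{weak truth-table reduction with use $f$} consists of a functional $\Phi$ and a computable function $f$ such that, for all oracles $Z$ and all $i<n$, a halting computation $\Phi^Z(i)$ queries only $Z\restr_{f(n)}$. It is a \emph{truth-table reduction with use $f$} if, in addition, $\Phi^Z$ is total for every $Z$. In that case the first $n$ output bits are given by computable truth-tables in the first $f(n)$ oracle bits.

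\subsection{Previous work}\label{sec:previous}
The theorems below are from \cite{BD}, where it is reported that Bienvenu also noticed the first of them. Related characterizations by Habart and by Day are surveyed in \cite[Section 1.3]{BD}.

The substantial direction is the compression of a non-random real. For Turing reductions, the proof in \cite{BD} starts from Schnorr's characterization of randomness by the prefix-free complexity $K$, which rests on the Kraft--Chaitin theorem and a universal prefix-free machine (see \cite{DH}). It then concatenates shortest descriptions of longer and longer initial segments. Each segment is described from scratch, so it must be chosen to save more than the total length of all earlier descriptions. The strong reducibilities are treated by a different method: the test is normalized, and a coding tree is built by simultaneous recursion with sequences of test levels and code lengths.

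Later, Barmpalias and Lewis-Pye \cite{BL} coded every real $X$ with use at most $\min_{i\geq n}(K(X\restr_i)+\log i)$, by a layered Kraft--Chaitin theorem whose proof was simplified by Shen \cite{Shen}. Because of the logarithmic term, this bound does not directly give the theorems considered here.

The ingredients of our proof are known. Cutting a non-random real into blocks from a c.e.\ set of small measure is an idea of Ku\v{c}era \cite{Kuc}. Bienvenu and Miller \cite[Section 2]{BM} present it, and in the case of Schnorr randomness they obtain the blocks by conditioning a test on prefixes, as we do. The closest statement that we know is that a real is not \ml random exactly when it is a concatenation of strings $w$ with $K(w)<|w|$. To our recollection this is due to Merkle and appears in \cite[Section 3.2]{Nies}. It gives another route to the Turing case, again through prefix-free complexity. Coding each block relative to its predecessors goes back to G\'acs \cite{Gacs}; see also \cite[Section 1.1]{BL}. Finally, slowing down an enumeration to make it decidable is a standard device, and our choice of codewords is the classical one for Kraft's inequality with sorted lengths (see \cite[Section 1]{Shen}).

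\subsection{The results and the new proof}
We prove the following statements, which are Theorems 1.4, 1.7 and 1.5 of \cite{BD} respectively. In each of them the constant $c$ may depend on the reduction and on $Y$.

\begin{thm}[Turing reductions]\label{thm:T}
For every real $X$ the following are equivalent:
\begin{enumerate}[\hspace{0.5cm}(a)]
\item $X$ is \ml random;
\item each Turing reduction of $X$ to a real $Y$ has use at least $n-c$ at every $n$, for some constant $c$.
\end{enumerate}
\end{thm}

\begin{thm}[Weak truth-table reductions]\label{thm:wtt}
For every real $X$ the following are equivalent:
\begin{enumerate}[\hspace{0.5cm}(a)]
\item $X$ is granularly random;
\item each weak truth-table reduction of $X$ to a real $Y$ has use at least $n-c$ at every $n$, for some constant $c$.
\end{enumerate}
\end{thm}

\begin{thm}[Truth-table reductions]\label{thm:tt}
For every real $X$ the following are equivalent:
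\begin{enumerate}[\hspace{0.5cm}(a)]
\item $X$ is Kurtz random;
\item each truth-table reduction of $X$ to a real $Y$ has use at least $n-c$ at every $n$, for some constant $c$.
\end{enumerate}
\end{thm}

Our contribution is the proof, which relies on none of the results in Section \ref{sec:previous}. Suppose that $X$ fails a test and that $m$ bits of $X$ have been decoded. Level $m+1$ of the test confines the rest of $X$ to a class of measure at most $1/2$, so one bit can be saved on the next block. This simplifies the argument in three ways.
\begin{itemize}
\item No bit of $X$ is described twice. The savings just add up, and there is no earlier cost to recover.
\item The possible blocks can be listed by length. A greedy choice of codewords then replaces the Kraft--Chaitin theorem, the universal machine and Schnorr's theorem.
\item For a granular or Kurtz test, the block lengths can be fixed in advance. The same decoder then gives the strong reductions, so no second construction is needed.
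\end{itemize}

\section{Proofs of the characterizations}
In each case we show that $\neg$(a) and $\neg$(b) are equivalent. The construction is given in Section \ref{sec:T} and reused in Section \ref{sec:strong}.

\subsection{Proof of Theorem \ref{thm:T}}\label{sec:T}

\direction{Proof that $\neg$(a) implies $\neg$(b).}
Let $X$ fail the test $(V_k)$. For each string $\rho$, let $W_\rho$ be the set of minimal strings $w$ such that some prefix of $\rho w$ is enumerated into $V_{|\rho|+1}$ within $|w|$ steps. Then:
\begin{enumerate}[\hspace{0.5cm}(i)]
\item $W_\rho$ is prefix-free and can be effectively listed in order of non-decreasing length, uniformly in $\rho$;
\item $\mu(W_\rho)\leq 2^{|\rho|}\cdot\mu(V_{|\rho|+1})\leq 1/2$;
\item if $\rho\prec X$ then $\rho w\prec X$ for some $w\in W_\rho$.
\end{enumerate}
Here (i) holds because the condition on $w$ is decidable, and (iii) holds because every sufficiently long $w$ with $\rho w\prec X$ meets the condition.

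Go through the list of $W_\rho$, and give each $w$ as its \emph{codeword} $w^*$ the leftmost string of length $|w|-1$ that extends no earlier codeword for $W_\rho$. There is such a string, since by (ii) $w$ is nonempty and the earlier codewords have total measure less than $1$. As their lengths do not decrease, the codewords for $W_\rho$ are pairwise incomparable.

By (iii) we can cut $X$ into blocks $w_k\in W_{w_1\cdots w_{k-1}}$. Replace each block by its codeword for that set:\footnote{A codeword may be empty. If the resulting sequence $Y$ is finite, pad it with zeros.}
\[
X=w_1w_2w_3\cdots,\qquad\qquad Y=w_1^*w_2^*w_3^*\cdots.
\]
The decoder works in rounds, starting at the beginning of the oracle. Having output $\rho$, it compares the codewords for $W_\rho$, in order, with the oracle at its current position. At the first match $w^*$ it outputs $w$ and moves past $w^*$.

On oracle $Y$, round $k$ finds $w_k^*$ and reads nothing beyond it, because the earlier codewords are incomparable with $w_k^*$ and no longer than it. So the decoder computes $X$ from $Y$, and its use at $n=|w_1\cdots w_k|$ is at most $n-k$.

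\direction{Proof that $\neg$(b) implies $\neg$(a).}
This is the usual argument, which goes back to Levin \cite{Levin} and Schnorr \cite{Schnorr} and is also the one in \cite{BD}. Let $\Phi^Y=X$ be a reduction that violates (b), and define the uniformly c.e.\ sets
\begin{equation}\label{eq:test}
U_k=\{\tau \mid \text{some string of length $|\tau|-k$ computes $\tau$}\}.
\end{equation}
Each $U_k$ contains a prefix of $X$. For each minimal $\tau\in U_k$ choose a string $\sigma_\tau$ of length $|\tau|-k$ that computes it. These $\tau$ are pairwise incomparable, hence so are the $\sigma_\tau$, and
\[
\mu(U_k)=\sum_\tau 2^{-|\tau|}=2^{-k}\sum_\tau 2^{-|\sigma_\tau|}\leq 2^{-k}.
\]
So $(U_k)$ is a \ml test that $X$ fails. \qed

\subsection{Proof of Theorems \ref{thm:wtt} and \ref{thm:tt}}\label{sec:strong}

\direction{Proof that $\neg$(a) implies $\neg$(b).}
Let $X$ fail a granular test $(V_k)$ with strictly increasing computable length bound $g$. This time take
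\[
W_\rho=\{w \mid \text{$\rho w$ has length $g(|\rho|+1)$ and has a prefix in $V_{|\rho|+1}$}\}.
\]
These sets are uniformly c.e.\ and each consists of strings of a single length, which gives (i). The estimate (ii) is unchanged, and (iii) holds by the choice of $g$. Only these three properties were used in Section \ref{sec:T}, so we again obtain $Y$ and a decoder that computes $X$ from $Y$.

Let $n_0=0$ and $n_{k+1}=g(n_k+1)$. On \emph{every} oracle, round $k$ stays within the first $n_k-k$ oracle bits and, if it ends, brings the length of the output to $n_k$. So the decoder is a weak truth-table reduction with use $f(n)=n_k-k$, where $k$ is least such that $n\leq n_k$. Since $n_k-f(n_k)=k$, clause (b) of Theorem \ref{thm:wtt} fails.

If $(V_k)$ is a Kurtz test, then it is granular and the complete list of $W_\rho$ is computable from $\rho$. The decoder can therefore tell when no codeword matches, and in that case we let it output zeros forever. Now it is total on every oracle and still has use $f$, so clause (b) of Theorem \ref{thm:tt} fails.

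\direction{Proof that $\neg$(b) implies $\neg$(a).}
Let $\Phi^Y=X$ be a weak truth-table reduction whose use $f$ violates (b). For each $k$ compute some $m_k$ with $f(m_k)\leq m_k-k$, and keep in the set $U_k$ of \eqref{eq:test} only the strings of length $m_k$. The result is a granular test, and $X$ fails it because $X\restr_{m_k}$ is kept. For a truth-table reduction we can compute level $k$ in full, by evaluating the first $m_k$ truth-tables on all strings of length $m_k-k$. In that case $X$ fails a Kurtz test. \qed

\end{document}
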